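# Sparse Gaussian Mixture Detection on Quantized Fusion Trees: The Price of $M$ Levels and Fan-In $d$

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse Gaussian mixture can be detected down to the optimal boundary from quantized samples, provided that the number of levels grows and the samples are counted exactly. We determine what is lost when the fusion is quantized as well. The samples are combined along an arbitrary tree in which each relay has at most $d$ inputs and sends one of $M$ symbols. For sparsity $n^{-\beta}$ with $\frac12<\beta<\frac34$ and mean $\sqrt{2r\log n}$, we prove that the critical value of $r$ rises by an amount of order $1/(M^2\log d)$, for all $M,d\ge2$. As $d\to\infty$, uniformly in $M$, the rise is asymptotic to $(\frac32-2\beta)\log\frac1{1-\Delta_M}/\log d$, where $\Delta_M$ is the Lloyd–Max distortion of a standard Gaussian. The lower bound holds even when the signal parameters are known, and it is matched by a randomized adaptive test.**

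***Index Terms*—Sparse detection, quantization, decentralized detection, tree networks, convex order**

## I. Introduction

Ligo, Moustakides and Veeravalli [1] showed that a coarse histogram suffices to detect a sparse Gaussian mixture. With a slowly growing number of levels, their test reaches the boundary of Ingster [2] and Donoho and Jin [3] without knowing the signal. One of their motivations is to reduce transmission in sensor networks.

Their quantization applies only to the samples. The bin counts are polynomial in $n$ and are kept exactly. In a network, either one node must receive a very large number of messages, or the relays must forward long counters. This raises two questions:

1) Can the boundary still be reached when every relay is quantized?
2) How far does it move for a given number of levels and a given fan-in?

We show that the boundary survives if and only if the larger of these two resources tends to infinity. We find the order of the displacement for all $M$ and $d$, and its sharp constant for large $d$.

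The main difficulty is the lower bound. A single relay need not lose any information, since it may add small counters exactly, and the tree may be very unbalanced. We compare whole portions of the tree, in the convex order, with a slightly perturbed Gaussian law. The results are in Sec. III, and earlier work is discussed in Sec. III-A.

## II. Problem Formulation

The samples $X_1,\dots,X_n$ are i.i.d., with law

$$\mathsf H_{0,n}:\ \mathcal N(0,1),\qquad \mathsf H_{1,n}:\ (1-\epsilon_n)\mathcal N(0,1)+\epsilon_n\mathcal N(\mu_n,1).$$

Here $\epsilon_n=n^{-\beta}$ and $\mu_n=\sqrt{2r\log n}$, with $\frac12<\beta<1$ and $r>0$. A sequence of tests is *consistent* if its false alarm and missed detection probabilities $\mathsf P_{\rm FA},\mathsf P_{\rm MD}$ tend to zero. It is *powerless* if their sum tends to one, and *adaptive* if it does not depend on $(\beta,r)$.

For $M,d\ge2$, an *$(M,d)$-network* is a rooted tree whose leaves hold distinct samples. A leaf passes its sample to its parent. Every other node is a *relay*. It has at most $d$ children and outputs a function of their messages that takes at most $M$ values. The root outputs the decision in $\{0,1\}$.

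The tree and the functions are chosen freely. They may depend on $n$ and on shared randomness independent of the data. The test of [1] with $M$ thresholds is an $(M+1,n)$-network, and the Max test is a $(2,2)$-network.

Two quantities govern the results. For the first, feed a network with independent uniform signs $\xi_1,\dots,\xi_N$, and put

$$a(N)=\max_f\mathsf E\Big[f(\xi)\sum_{i=1}^N\xi_i\Big],\qquad \frac1{\lambda_{M,d}}=\limsup_{N\to\infty}\frac{\log a(N)}{\log N}.\tag1$$

The maximum is over the decision functions of deterministic $(M,d)$-networks. By averaging, randomization cannot increase it. The expectation in (1) is the derivative at zero of the acceptance probability with respect to the common mean of the signs. Unrestricted fusion would give $\lambda=2$.

For the second, let $G\sim\mathcal N(0,1)$ and put

$$\Delta_M=\min_{|A|\le M}\mathsf E\,{\rm dist}(G,A)^2,\qquad L_M=\log\frac1{1-\Delta_M}.$$

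Then $\Delta_2=1-2/\pi$. We use the following high-resolution theorem [4]: for a density $\psi$ with a finite third moment, $M^2$ times the least $M$-point squared error tends to $\frac1{12}(\int\psi^{1/3})^3$. In particular, $M^2\Delta_M\to\sqrt3\pi/2$.

We write $Q$ for the Gaussian tail and $g_t$ for the $\mathcal N(0,t)$ density. The letters $c,C$ denote positive constants that may change between uses. They are absolute unless a subscript shows otherwise.

## III. Main Results

For $\lambda\ge2$ define

$$r_\lambda(\beta)=\max_{1<s\le\lambda}\frac{s\beta-1}{s(s-1)}=\begin{cases}\dfrac{\lambda\beta-1}{\lambda(\lambda-1)},&\beta\le1-(1-\frac1\lambda)^2,\\[2mm](1-\sqrt{1-\beta})^2,&\text{otherwise.}\end{cases}$$

The classical boundary is the case $\lambda=2$.

**Theorem 1** ([2], [3])**.** *Without constraints, consistent tests exist if $r>r_2(\beta)$, and all tests are powerless if $r<r_2(\beta)$.*

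The next lemma reduces the constrained problem to the exponent in (1).

**Lemma 1.** *Fix $M,d\ge2$ and let $\lambda=\lambda_{M,d}$. If $r<r_\lambda(\beta)$, every sequence of $(M,d)$-networks is powerless. One adaptive sequence of randomized $(M,d)$-networks, which compares each sample with a single threshold, is consistent whenever $r>r_\lambda(\beta)$.*

*Proof:* See the Appendix. ∎

The lemma does not say whether $\lambda_{M,d}$ exceeds 2. Our main theorem says by how much it does.

**Theorem 2.** *1) For all $M,d\ge2$,*

$$\frac c{M^2\log d}\le\lambda_{M,d}-2\le\frac C{M^2\log d}.$$

*2) As $d\to\infty$, uniformly in $M\ge2$,*

$$\lambda_{M,d}-2=(1+o(1))\frac{2L_M}{\log d}.$$

*Proof:* See the Appendix. ∎

Thus, for large fan-in, no tree and no choice of relay rules improves to first order on a balanced tree that adds and requantizes for least squared error. The consequences for detection are as follows.

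**Theorem 3.** *1) Fix $\beta\in(\frac12,\frac34)$. The displacement $\Gamma_{M,d}=r_{\lambda_{M,d}}(\beta)-r_2(\beta)$ of the boundary lies between $c_\beta/(M^2\log d)$ and $C_\beta/(M^2\log d)$. As $d\to\infty$, uniformly in $M$,*

$$\Gamma_{M,d}=\Big(\frac32-2\beta+o(1)\Big)\frac{L_M}{\log d}.$$

*2) Randomized $(M_n,d_n)$-networks can be consistent throughout the region $r>r_2(\beta)$ if and only if $\max(M_n,d_n)\to\infty$. In that case they can be adaptive.*

*Proof:* See the Appendix. ∎

For one-bit links, $\Gamma_{2,d}\sim(\frac32-2\beta)\log(\pi/2)/\log d$. If $M$ and $d$ both grow, at any relative speed, then

$$\Gamma_{M,d}\sim\frac{\sqrt3\,\pi\,(\frac34-\beta)}{M^2\log d}.$$

Part 2 strengthens the conclusion of [1, Theorem 2], at the cost of randomization. Any diverging number of levels suffices even if it applies to every link of a binary tree.

### A. Comparison to Related Work

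In [1], the loss for finite $M$ comes from using the same few thresholds for all samples. We let thresholds differ between samples, and our converse lets the first relay see raw data. The loss in Theorem 3 is therefore due to fusion.

Detection on trees is studied by Tay, Tsitsiklis and Win [5] and by Kanoria and Montanari [6]. They fix the two distributions and ask how fast the error decays. Here the distributions approach each other, and the question is whether detection is possible at all.

The case $M=d=2$ of (1) is classical probability amplification. Valiant's construction [7] and the lower bounds of Boppana [8] and Dubiner and Zwick [9] give

$$\lambda_{2,2}=\frac{\log2}{\log(\sqrt5-1)}\approx3.27.\tag2$$

The Appendix translates their statements into this form. Our tests use Valiant's idea of iterating a gadget at an unstable fixed point. For the line network, Braverman, Garg and Zamir [10] show that polynomially many states become necessary below bias $n^{-1/3}$. Theorem 2 covers the line, balanced trees and every shape in between.

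The closest work on growing alphabets is that of Jain, Koehler, Liu and Mossel [11]. They consider a different model, broadcasting on a regular tree, with one rule per level. They show that $M$-valued messages miss the Kesten–Stigum threshold by an amount between $M^{-C_d}$ and $M^{-c_d}$.

Three ideas that we use appear in [11]: following the law of the score, controlling its fourth moment, and exploiting the distance between an $M$-point law and a Gaussian. Their Wasserstein analysis leaves the power of $M$ undetermined. In our model, the convex order argument gives the power, the dependence on $d$ and the large-$d$ constant, for arbitrary trees and node-dependent rules. The way we cut the tree is the separator argument from formula balancing [12].

## IV. Numerical Illustration

The difficult example in [1] is $(\beta,r)=(0.55,0.1)$, for which $r_2(\beta)=0.05$. The table evaluates our formulas for one-bit links and involves no simulation. The column $d=2$ uses (2). The others use recursive majority, whose slopes per layer are $3/2$, $15/8$ and $35/16$.

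| $d$ | 2 | 3 | 5 | 7 |
|---|---|---|---|---|
| $\lambda_{2,d}$ | $\approx3.271$ | $\le2.710$ | $\le2.561$ | $\le2.486$ |
| Boundary at $\beta=0.55$ | $\approx0.1084$ | $\le0.1059$ | $\le0.1022$ | $\le0.0995$ |

The example is asymptotically undetectable with fan-in 2 and detectable with fan-in 7. Among $(2,2)$-networks, the Max test boundary $(1-\sqrt{1-\beta})^2$ is optimal exactly when $\beta\ge0.518\ldots$

## V. Conclusions

Quantized fusion moves the moderately sparse detection boundary by an amount of order $1/(M^2\log d)$. For large fan-in, the constant is set by the Gaussian Lloyd–Max distortion.

We have not found the sharp constant for fixed $d$ and $M\to\infty$, where relays may be able to exploit lattice structure in their inputs. Our adaptive test is also designed only for first-order asymptotics, and a version that performs well at moderate $n$ would be useful.

## Appendix

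### Proof of Lemma 1

The proof of Theorem 2 does not use this lemma, so we may assume $2<\lambda<\infty$. To *center* a bit $O$ with null mean $\pi_0$ is to output a random sign with conditional mean $O-\pi_0$.

*Converse.* For a randomized network with sign inputs, let $F(m)$ be the acceptance probability when the signs are independent with mean vector $m$. Let $\lambda^*=\lambda/(\lambda-1)$.

Any $j$ of the numbers $|\partial_iF(0)|$ sum to at most $a(j)$. To see this, negate inputs as needed, and condition on the other inputs and on the randomness. Hence the $j$th largest is at most $a(j)/j\le j^{-1/\lambda^*+o(1)}$. For each $q>\lambda^*$, the norm $\|\nabla F(0)\|_q$ is therefore bounded over all networks.

Now feed a network with the centered outputs of independent copies of itself. The new gradient is $\nabla F(0)\otimes\nabla F(0)$, so the norm is squared. Boundedness forces $\|\nabla F(0)\|_q\le1$, and we may let $q\downarrow\lambda^*$.

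If $\|m\|_\infty\le\frac12$, then $z\mapsto F(m+z/2)$ also comes from a network: with probability $\frac12$, replace input $i$ by a sign of mean $2m_i$. Thus $\|\nabla F(m)\|_{\lambda^*}\le2$. Hölder's inequality gives

$$|F(\vartheta)-F(-\vartheta)|\le4\|\vartheta\|_\lambda\tag3$$

when $\|\vartheta\|_\infty\le\frac12$, and (3) is trivial otherwise.

Let $P_0,P_1$ be the laws of one sample. Write $\ell=dP_1/dP_0=1-\epsilon_n+\epsilon_nH$, where $H(x)=e^{\mu_nx-\mu_n^2/2}$. Draw independent pairs $(x_i,y_i)$ from $\frac12(P_0\otimes P_1+P_1\otimes P_0)$, and set

$$\vartheta_i=\frac{\ell(x_i)-\ell(y_i)}{\ell(x_i)+\ell(y_i)}.$$

Let a sign select $x_i$ if it is $+1$ and $y_i$ otherwise. The selected point has law $P_1$ if the sign has mean $\vartheta_i$, and law $P_0$ if it has mean $-\vartheta_i$. Given the pairs, the test is a network on these signs.

A pair has density $(\ell(x)+\ell(y))/2$ with respect to $P_0\otimes P_0$, and $\ell(x)+\ell(y)\ge1$ for large $n$. So for $1<s\le\lambda$,

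$$\mathsf E|\vartheta_i|^\lambda\le\mathsf E|\vartheta_i|^s\le\epsilon_n^s\,\mathsf E_0H^s=n^{-s\beta+s(s-1)r}.$$

By (3) and Jensen's inequality,

$$|1-\mathsf P_{\rm FA}-\mathsf P_{\rm MD}|\le4n^{(1-s\beta+s(s-1)r)/\lambda}.\tag4$$

If $r<r_\lambda(\beta)$, some $s$ makes the exponent negative.

*Construction.* Let $f$ be the decision function of a deterministic $(M,d)$-network on $N\ge2$ signs. A *block* with parameters $(t,i,k,f)$ has three stages.

1) Take the OR of $2^i$ indicators $\mathbb 1_{\{X>t\}}$ and center it.
2) Pass $N^k$ independent such signs through $k$ layers of $f$, centering after each layer.
3) Form $m$ groups of $h$ independent outputs of stage 2, where $h=\lceil\sqrt{\log n}\rceil$ and $m=\lfloor2^h/\log^5n\rfloor$. Raise an alarm if some group is all $+1$.

ANDs and ORs need only one-bit relays of fan-in 2. A block uses $n^{o(1)}2^iN^k$ samples. Under the null all signs are uniform, so its false alarm probability is at most $m2^{-h}\le\log^{-5}n$. If stage 2 has mean at least a fixed $\eta>0$, the miss probability is at most $\exp(-m2^{-h}(1+\eta)^h)\to0$.

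Consider all integers $1\le t\le\log n$ and $0\le i,k\le\log_2n$, and all $f$ with $N\le\log_2\log_2\log n$. This gives $O(\log^4n)$ blocks. Run those of size at most $n/\log^5n$ on disjoint samples, and take the OR. The test is adaptive, and $\mathsf P_{\rm FA}\to0$.

*Power.* Fix $\lambda'>\lambda$. By (1), some fixed $f$ has slope greater than $N^{1/\lambda'}$. So there is $\eta\in(0,1)$ such that one centered layer maps any mean $z\in[0,\eta]$ to a mean of at least $N^{1/\lambda'}z$.

Let $p_0<p_1$ be the probabilities of $\{X>t\}$ under the two hypotheses. Let $2^i$ be the largest power of two not exceeding $\max(1,1/(2p_1))$. Under the alternative, stage 1 has mean

$$(1-p_0)^{2^i}-(1-p_1)^{2^i}\ge2^i(p_1-p_0)(1-p_1)^{2^i-1}\ge\frac{p_1-p_0}{8p_1}.$$

Let $k\ge0$ be the first layer at which the mean is at least $\eta$. Then

$$2^iN^k\le8^{\lambda'}N\,p_1^{\lambda'-1}(p_1-p_0)^{-\lambda'}.\tag5$$

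Take $t=\lceil x\sqrt{2\log n}\rceil$ with $0<x\le1$, and put $E=\beta+(x-\sqrt r)_+^2$. Then $p_0=Q(t)=n^{-x^2+o(1)}$ and $p_1-p_0=n^{-E+o(1)}$. By (5), this block is among those run for large $n$, provided that

$$E<1\quad\text{and}\quad\lambda'E-(\lambda'-1)x^2<1.\tag6$$

Write $b=\sqrt{1-\beta}$. If $r>(1-b)^2$, then $x=1$ satisfies (6).

Otherwise $r_\lambda(\beta)<r\le(1-b)^2$, which forces $\lambda<1/(1-b)$. Choose $\lambda'\in(\lambda,1/(1-b))$ with $r>r_{\lambda'}(\beta)$, and let $x=\lambda'\sqrt r<1$. Then $E=\beta+(\lambda'-1)^2r<\beta+b^2=1$. The second expression in (6) equals $\lambda'\beta-\lambda'(\lambda'-1)r<1$. ∎

### Proof of Theorem 2

Fix a deterministic network on uniform signs. The *score* $Y_v$ of a node $v$ is the conditional expectation of the sum of the signs below $v$, given the message of $v$. It is centered and takes at most $M$ values. By independence, the score of a relay is a conditional expectation of the sum of its children's scores. The expectation in (1) equals $\mathsf E[fY_{\rm root}]$.

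#### 1) Upper bounds

Use the full $d$-ary tree. Each relay adds its children's scores, normalizes the sum to a variable $X$ of unit variance, and sends the nearest point of an $M$-point codebook.

Suppose the children's normalized scores have fourth moment at most 16, as the leaves do. Then $\mathsf EX^4\le3+13/d$. If the codebook has squared error at most $D$, the relay's score retains a fraction at least $1-D$ of the variance. By Jensen's inequality, the bound 16 persists provided that

$$3+13/d\le16(1-D)^2.\tag7$$

At height $k$, Hölder's inequality gives $\mathsf E|Y|\ge\frac14((1-D)d)^{k/2}$. Deciding by the sign of $Y$ therefore yields

$$\frac2{\lambda_{M,d}}\ge1+\frac{\log(1-D)}{\log d}.\tag8$$

*A universal codebook.* Cut $(-\frac\pi2,\frac\pi2)$ into $M$ equal intervals, take the point closest to zero in the closure of each, and apply $\tan$. Every $x$ is within $\pi(1+x^2)/M$ of this codebook. Hence $D=125/M^2$ is admissible, and (7) holds for all $d$ when $M\ge25$.

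*Large $d$.* We claim that $D=(1+o(1))\Delta_M$ is admissible, uniformly in $M$ and in the law of $X$. Take any sequence of instances with $d\to\infty$. Then $X\to G$ in distribution and $\mathsf EX^4\to3$, so $X^4$ is uniformly integrable. Passing to a subsequence, either $M$ is constant or $M\to\infty$. In the first case, use the optimal Gaussian codebook.

In the second case, fix a small $\delta>0$. Use the universal codebook with $M'=\lceil\delta M\rceil$ points, together with the optimal Gaussian codebook with $M-M'$ points shifted by $sG'$, where $G'$ is an independent standard Gaussian. Choose $T$ large and then $s>0$ small. Eventually the following both hold:

- The density of $X-sG'$, which converges uniformly to $g_{1+s^2}$, is at most $(1+\delta)g_1$ on $[-T,T]$.
- $\pi^2\,\mathsf E[(1+X^2)^2;\,|X-sG'|>T]\le\delta^3$.

The error averaged over the shift is then at most $(1+\delta)\Delta_{M-M'}+\delta/M^2=(1+O(\delta))\Delta_M$. Some fixed shift does as well, which proves the claim.

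For large $d$ we have $D\le\frac12$, so (7) holds and (8) gives the upper bound in part 2.

*The remaining pairs.* The upper bound in part 1 now follows for all but finitely many $(M,d)$. For those, it suffices that $\lambda_{M,d}\le\lambda_{2,2}<\infty$. Following [7], a NAND gate maps the mean $z$ of two independent bits to $1-z^2$. This map has slope $-(\sqrt5-1)$ at its fixed point $z_*=(\sqrt5-1)/2$. Converting each sign $\xi$ to a bit of conditional mean $z_*+\xi/4$ gives $a(2^k)\ge(\sqrt5-1)^k/4$.

#### 2) Three lemmas on the convex order

From here on, the terms of any sum of random variables are independent. Put $U_X(x)=\frac12\mathsf E|X-x|$, so that $U_X''$ is the law of $X$. For centered variables, write $Y\preceq X$ if $U_Y\le U_X$. By Strassen's theorem [13], this holds if and only if some coupling has $Y=\mathsf E[X\mid Y]$. We use the identities

$$U_{X+V}(x)=\mathsf EU_X(x-V),\qquad\int(U_X-U_Y)=\tfrac12({\rm Var}X-{\rm Var}Y),\qquad\partial_tU_{\sqrt tG}=\tfrac12g_t.$$

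The first shows that $\preceq$ is preserved by adding an independent variable.

Our comparison variable is

$$Z=G+B\Lambda,$$

where $B$ is Bernoulli with mean $\zeta\le\frac12$ and $\Lambda$ has density $\frac12e^{-|x|}$. The $Z_j$ below are copies of $Z$. Quantization will provide slack on a bounded interval, and the Laplace term will provide it in the tails.

**Lemma 2.** *Let $Y$ take at most $M$ values, and suppose $Y\preceq X+\sigma Z$ with $0<\sigma\le1$. Let $V$ be centered, with variance at most 4 and with an independent $\mathcal N(0,\frac13)$ summand. Then for all $R>0$ and all $x$,*

$$U_{X+\sigma Z+V}(x)-U_{Y+V}(x)\ge c_R\,\sigma^2M^{-2}\,\mathsf P(|X-x|\le R).$$

*Proof:* Let $e=U_{X+\sigma Z}-U_Y\ge0$. On $[y-\sigma,y+\sigma]$, the density of $X+\sigma Z$ is at least $h=c\,\sigma^{-1}\mathsf P(|X-y|\le\sigma)$.

The atoms of $Y$ cut this interval into at most $M+1$ pieces, and $e''\ge h$ on each. Expanding $e$ about the midpoint shows that a piece of length $l$ contributes at least $hl^3/24$ to its integral. By convexity of $l^3$,

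$$\int_{y-\sigma}^{y+\sigma}e\ge c\,\sigma^2M^{-2}\,\mathsf P(|X-y|\le\sigma).$$

Integrate over $|y-x|\le R+1$ and divide by $2\sigma$ to get

$$\int_{x-R-2}^{x+R+2}e\ge c\,\sigma^2M^{-2}\,\mathsf P(|X-x|\le R).$$

The left side of the lemma is $\mathsf Ee(x-V)$. By Chebyshev's inequality, the density of $V$ is at least $c_R$ on $[-R-2,R+2]$. ∎

**Lemma 3.** *Let $W=\sigma_0G+\sum_{j\ge1}\sigma_jZ_j$ be a finite sum with $\sigma_j\le0.9$ for $j\ge1$ and $t=\sum_{j\ge0}\sigma_j^2\in[\frac13,2]$. Then*

$$U_W(x)-U_Z(x)\le\tfrac12\int_1^tg_s(x)\,ds+\zeta\big(Ce^{-1.1|x|}-ce^{-|x|}\big).\tag9$$

*Consequently there is an absolute constant $R$ such that, if $t\le1+\zeta$,*

$$U_W(x)-U_Z(x)\le\begin{cases}C\zeta-c(1-t)_+,&|x|\le R,\\-c\,\zeta e^{-|x|},&|x|>R.\end{cases}\tag{10}$$

*Proof:* We have $U_{\sigma\Lambda}(x)-\frac12|x|=\frac\sigma2e^{-|x|/\sigma}$. Hence $U_{X+\sigma B\Lambda}-U_X$ is $\zeta\sigma^2$ times the density of $X+\sigma\Lambda$. In particular, $U_Z\ge U_G+c\,\zeta e^{-|x|}$.

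Adding the Laplace terms one at a time gives

$$U_W(x)=U_{\sqrt tG}(x)+\zeta\sum_{j\ge1}\sigma_j^2\,\mathsf Eg_t(x-V_j),\qquad V_j=\sigma_j\Lambda_j+\sum_{1\le i<j}\sigma_iB_i\Lambda_i.$$

Now $\mathsf Ee^{u\Lambda}=(1-u^2)^{-1}$ for $|u|<1$, while $1.1\sigma_i\le0.99$ and $\sum\sigma_i^2\le2$. So $\mathsf Ee^{1.1|V_j|}\le C$. Also $g_s(x)\le Ce^{-1.1|x|}$ for $s\in[\frac13,2]$. This proves (9).

For (10), use the same bound on $g_s$ when $t>1$. Choose $R$ so that the negative term dominates for $|x|>R$, and note that $g_s\ge c$ on $[-R,R]$. ∎

**Lemma 4.** *For each $\eta\in(0,1)$ there is $T$, independent of $M$, with the following property. If $\zeta\le\eta/2$ and $Y\preceq Z$ takes at most $M$ values, then there is $Y'$ with*

$$Y\preceq Y'\preceq Z,\qquad{\rm Var}Y'={\rm Var}Z-(1-\eta)\Delta_M,\qquad U_{Y'}=U_Z\text{ outside }[-T,T].$$

*Proof:* Let $\Delta_M^T=\min_{|A|\le M}\mathsf E[{\rm dist}(G,A)^2;\,|G|\le T]$, which increases with $T$. By the high-resolution theorem, some $T$ gives $\Delta_M^T\ge(1-\eta/2)\Delta_M$ for all large $M$.

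A minimizing set may be taken inside $[-T,T]$, so $\Delta_M-\Delta_M^T\le4\mathsf E[G^2;\,|G|>T]$. Increasing $T$ therefore covers the finitely many remaining $M$.

Couple the variables so that $Y=\mathsf E[Z\mid Y]$, and let $Y''=\mathsf E[Z\mid Y,\,Z\mathbb 1_{\{|Z|>T\}}]$. Then $Y\preceq Y''\preceq Z$. On $\{|Z|>T\}$ we have $Y''=Z$. On the complement, $Y''$ takes at most $M$ values, all in $[-T,T]$. Hence $U_{Y''}=U_Z$ outside $[-T,T]$, and

$${\rm Var}Z-{\rm Var}Y''\ge(1-\zeta)\Delta_M^T\ge(1-\eta)\Delta_M.$$

A suitable mixture of the laws of $Y''$ and $Z$ gives equality. ∎

#### 3) Lower bounds

We run one induction with two choices of parameters. In both, $\zeta=\zeta_0/M^2$.

- **Setting A.** $\zeta_0$ is a small absolute constant, $K=1+\zeta$, and $d$ is arbitrary.
- **Setting B.** $\eta\in(0,\frac14)$ is fixed and $K=1/(1-(1-3\eta)\Delta_M)$. The constant $\zeta_0$ is small in terms of $\eta$, and in particular $2\zeta\le\eta\Delta_M$. The fan-in $d$ is large in terms of $\eta$ and $\zeta_0$.

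In both settings $K\le\pi/2$. Put

$$\gamma=\frac{\log K}{\log(d+3)}<\frac13,\qquad\sigma(N)=2N^{(1-\gamma)/2}.$$

Make the tree binary by inserting auxiliary nodes between each relay and its children. The score of an auxiliary node is defined as the sum of its two children's scores. The score of every non-leaf node is then $\preceq$ the sum of its children's scores.

Let $N_v$ be the number of leaves below $v$. Add a formal node $\varnothing$ below all nodes, with $Y_\varnothing=0$ and $N_\varnothing=0$.

**Claim.** *If $u$ equals $v$ or lies below it, then $Y_v\preceq Y_u+\sigma(N_v-N_u)Z$.*

Taking $v$ to be the root and $u=\varnothing$ gives $a(N)\le C\sigma(N)$. Thus $\lambda_{M,d}-2\ge2\gamma$. Setting A then proves the lower bound in part 1. Setting B proves it in part 2, because $\log K/L_M\to1$ as $\eta\to0$, uniformly in $M$.

We prove the claim by induction on $N=N_v-N_u$. A uniform sign is $\preceq\sqrt{\pi/2}\,G$, so $Y_v\preceq Y_u+\sqrt{\pi N/2}\,G$. This settles $N\le2$. Let $N\ge3$.

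*Step 1: Cutting the tree.* A binary tree with at least two leaves has a node holding between one third and two thirds of them. We choose nodes $w,u'$ and a variable $Y^\circ$ as follows.

(a) Suppose some $w$ between $u$ and $v$ has $N_w-N_u\in[N/3,2N/3]$. This always happens if $u=\varnothing$. Set $u'=u$ and $Y^\circ=0$, and apply the induction hypothesis to $(v,w)$.

(b) Otherwise the path from $u$ to $v$ contains a node $z$ and its child $z'$ with $N_{z'}-N_u<N/3$ and $N_z-N_u>2N/3$. The other child $z''$ of $z$ has $N_{z''}>N/3\ge1$. Choose $w$ below $z''$ with $N_w\in[N_{z''}/3,2N_{z''}/3]$. Set $u'=\varnothing$ and $Y^\circ=Y_u$. Use $Y_z\preceq Y_{z'}+Y_{z''}$, and apply the induction hypothesis to $(v,z)$, $(z',u)$ and $(z'',w)$.

In either case, $Y_v$ is dominated by $Y^\circ+Y_w$ plus at most three multiples of $Z$.

If $w$ is auxiliary, expand it into its children repeatedly, stopping at original nodes and at $u'$. This writes $Y_w=\sum_{j=1}^mY_{w_j}$ with $m\le d$, where $w_1$ equals $u'$ or lies above it. If $w$ is original, take $m=1$ and $w_1=w$.

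Let $k_1=N_{w_1}-N_{u'}$, and let $k_j=N_{w_j}$ for $2\le j\le m$. Let $k_{m+1},k_{m+2},k_{m+3}$ be the leaf counts of the pairs used in (a) or (b), padded with zeros. Then

$$\sum_jk_j=N,\qquad k_j\le\frac{2N}3,\qquad\frac N9\le\sum_{j\le m}k_j\le\frac{2N}3.$$

Divide all scores by $\sigma(N)$, and put $\sigma_j=(k_j/N)^{(1-\gamma)/2}$. Our goal becomes $Y_v\preceq Y_u+Z$. The induction hypothesis gives

$$Y_v\preceq Y^\circ+\sum_{j\le m}Y_{w_j}+\sum_{j>m}\sigma_jZ_j,\tag{11}$$

$$Y_{w_1}\preceq Y_{u'}+\sigma_1Z,\qquad Y_{w_j}\preceq\sigma_jZ\quad(2\le j\le m).\tag{12}$$

Each $Y_{w_j}$ with $\sigma_j>0$ takes at most $M$ values, and $Y^\circ+Y_{u'}$ has the law of $Y_u$. Moreover,

$$\sigma_j\le(2/3)^{1/3}<0.9,\qquad\sum_{j>m}\sigma_j^2\ge\frac13,\qquad\sum_j\sigma_j^2\le(d+3)^\gamma=K.$$

*Step 2: Collecting the quantization loss.* In Setting A, let $J$ be empty. In Setting B, let

$$J=\{2\le j\le m:\sigma_j\le\rho\},\qquad\rho=(\log d)^{-1/3}.$$

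Put $p=\sum_{j\in J}k_j/N$. For $j\in J$, Lemma 4 gives $Y_{w_j}\preceq\sigma_jY_j'$, and we make these replacements in (11).

Next replace the remaining $Y_{w_j}$ by their bounds in (12), one at a time, starting with $j=1$. Lemma 2 applies to each replacement with $\sigma_j>0$. For $j=1$, take $X=Y_{u'}$ and average over $Y^\circ$. For later $j$, take $X=0$ and average over $Y_u$. In each case $V$ is the sum of the other terms. Its variance is at most $(1+2\zeta)K\le4$, and the terms with $j>m$ supply its Gaussian summand.

Take $R$ from Lemma 3, and let $W'=\sum_{j\in J}\sigma_jY_j'+\sum_{j\notin J}\sigma_jZ_j$. Since $\sigma_j^2\ge k_j/N$,

$$U_{Y_v}(x)\le U_{Y_u+W'}(x)-c_RM^{-2}(\tfrac19-p)_+\,\mathsf P(|Y_u-x|\le R).$$

It therefore suffices to prove

$$U_{W'}-U_Z\le c_RM^{-2}(\tfrac19-p)_+\,\mathbb 1_{[-R,R]},\tag{13}$$

because convolving (13) with the law of $Y_u$ then gives $U_{Y_v}\le U_{Y_u+Z}$.

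*Step 3: Setting A.* Here $p=0$, and Lemma 3 applies to $W'$ with $t\le1+\zeta$. For small $\zeta_0$, (10) implies (13).

*Step 4: Setting B.* We first treat the far tails. We have $W'\preceq\sum_j\sigma_jZ_j$, and this sum has $t-1\le K-1\le CM^{-2}$. By (9),

$$U_{W'}(x)-U_Z(x)\le M^{-2}\big(Ce^{-1.1|x|}-c\,\zeta_0e^{-|x|}\big).$$

So (13) holds for $|x|\ge R_1$, where $R_1>R$ depends only on $\zeta_0$.

For $|x|<R_1$, we replace the small terms by Gaussians. All the $Y_j'$ have the same variance

$$b=1+2\zeta-(1-\eta)\Delta_M,\qquad\text{and}\qquad Kb\le1-\eta\Delta_M.$$

The function

$$\phi_j=U_{Y_j'}-U_{\sqrt bG}=(U_{Y_j'}-U_Z)+(U_Z-U_G)+(U_G-U_{\sqrt bG})$$

has integral zero. The first bracket is supported on $[-T,T]$ and has $L^1$ norm at most $\Delta_M/2$. The second is $\zeta$ times the density of $G+\Lambda$. The third is $\frac12\int_b^1g_s\,ds$. Hence $\int|y\,\phi_j(y)|\,dy\le C_\eta M^{-2}$.

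Let $\psi$ be the density of the sum of the other terms of $W'$. It is $C$-Lipschitz because of the Gaussian summand. Replacing $\sigma_jY_j'$ by $\sigma_j\sqrt b\,G_j$ changes $U$ at $x$ by

$$\Big|\sigma_j^2\int\phi_j(y)\big[\psi(x-\sigma_jy)-\psi(x)\big]dy\Big|\le C_\eta\sigma_j^3M^{-2}.$$

Doing this successively for all $j\in J$ produces a variable $W''$ with

$$\|U_{W'}-U_{W''}\|_\infty\le C_\eta\,\rho M^{-2}.\tag{14}$$

The variable $W''$ has the form in Lemma 3, with $t=b\sum_{j\in J}\sigma_j^2+\sum_{j\notin J}\sigma_j^2\ge\frac13$. For $y\in[0,1]$ we have $y^{1-\gamma}\le y+\gamma$, and at most $4+2\rho^{-2}$ indices lie outside $J$. Therefore

$$\sum_{j\in J}\sigma_j^2\le|J|^\gamma p^{1-\gamma}\le K(p+\gamma),\qquad\sum_{j\notin J}\sigma_j^2\le1-p+\gamma(4+2\rho^{-2}).$$

Since $\gamma\le C\rho^3M^{-2}$, for large $d$ we get

$$t\le1-\eta\Delta_Mp+C\rho M^{-2}\le1+\zeta-\eta\Delta_Mp.$$

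Combining (10), (14) and $\Delta_M\ge cM^{-2}$ gives

$$M^2\big(U_{W'}(x)-U_Z(x)\big)\le\begin{cases}C\zeta_0-c\,\eta p+C_\eta\rho,&|x|\le R,\\-c\,\zeta_0e^{-R_1}+C_\eta\rho,&R<|x|<R_1.\end{cases}$$

For every $p$, we have $c\,\eta p+c_R(\frac19-p)_+\ge\frac19\min(c\,\eta,c_R)$. So (13) holds if we first take $\zeta_0$ small and then $d$ large. Neither choice depends on $M$ or on the network. This proves the claim and the theorem. ∎

### Proof of Theorem 3

For fixed $\beta\in(\frac12,\frac34)$, the function $\lambda\mapsto r_\lambda(\beta)$ is continuous and nondecreasing, with right derivative $\frac34-\beta>0$ at $\lambda=2$. All the $\lambda_{M,d}$ lie in $(2,\lambda_{2,2}]$. Part 1 follows from Theorem 2.

For part 2, suppose that $M_n,d_n\le K$ along a subsequence. Since $\lambda_{K,K}>2$, the bound (4) rules out consistency at some points with $r>r_2(\beta)$.

Conversely, suppose $\max(M_n,d_n)\to\infty$, and use the construction of Lemma 1 with $(M_n,d_n)$. Given $r>r_2(\beta)$, Theorem 2 provides $K$ such that $r>r_\lambda(\beta)$ for both $\lambda=\lambda_{K,2}$ and $\lambda=\lambda_{2,K}$. For large $n$, either $M_n\ge K$ or $d_n\ge K$. The test then contains the successful block for one of these two pairs, so it is consistent. ∎

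### Derivation of (2)

The NAND construction above gives $\lambda_{2,2}\le\alpha:=\log2/\log(\sqrt5-1)$. The reverse inequality is used only in Sec. IV.

Dubiner and Zwick [9], extending [8], prove the following. A read-once formula over arbitrary binary gates that distinguishes i.i.d. bits of means $\frac12\pm\delta$, with both errors at most $\frac14$, has $\Omega(\delta^{-\alpha})$ leaves.

For $\lambda'>\lambda_{2,2}$, apply the block of Lemma 1 to such bits, with $h$ a large constant and $m=2^{h-3}$. By (5), it has $O(\delta^{-\lambda'})$ leaves, and both errors are at most $\frac18$. Fixing its randomness gives a formula of the required kind. Hence $\lambda'\ge\alpha$. ∎
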